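# Distributed Value of Information in Feedback Control over Balanced Fusion Trees: Sharp Many-Hop Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can value-of-information scheduling gain over periodic transmission in a multi-hop network, and can local rules collect the whole gain? We answer both questions, asymptotically in the number of hops, for networks whose relays merge data. A $d$-dimensional LQG plant is driven by a sum of independent disturbances with proportional covariances. These are measured at the leaves of a balanced tree with $L$ hops. The links are lossless and delay-free, they have equal packet-rate budgets, and the schedulers receive no feedback. Under a nondegeneracy condition on the plant, the optimal cost over all causal decentralized policies lies below the best time-triggered cost by $(c_\star+o(1))L^{-d/2}$, with $c_\star>0$ given in closed form. The lower bound allows arbitrary packet contents, common randomness, and signaling through silence. It is attained by a quadratic distributed value of information (dVoI) rule, evaluated by each node at the ticks of a shared clock. Time coordination is essential. If deterministic schedulers keep their per-slot transmission probabilities uniformly below one, then in the many-hop limit they do no better than sending nothing.

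**Index Terms.** Distributed value of information, multi-hop dynamic programming, in-network fusion, event-triggered control.

## I. Introduction

Many feedback loops depend on a quantity that no single sensor can measure. Examples are the total load of a power grid and the total inflow of a reservoir. The measurements travel over several hops, and each relay merges what it receives into one packet. When packets are limited, every node must decide whether its data is worth sending.

For one link, it is well understood that this decision should depend on the data. Threshold sampling of an integrator has one third of the error variance of periodic sampling at the same rate [2]. Ugo Abara and Hirche [1] brought this idea to multi-hop networks. They split the controller's error into mismatches between neighboring nodes, and let each node compare a quadratic function of its mismatch with a price. They compared this dVoI rule with transmission at every step, and left the optimal policy open.

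In the lossless chains of [1], a relay learns nothing about a loop that its predecessor does not already know. We consider relays that merge independent flows. The schedulers then hold different information, and each can signal to its successors by staying silent. We determine the optimal cost of this non-classical team problem up to and including the term that measures the benefit of using the data. We also show that a hop-wise rule of the kind proposed in [1] attains it.

### A. Related Work

Optimal single-link scheduling is treated in [3] for scalar processes, and certainty equivalence in [4]. The value of information is quantified in [5], and its global optimality on a single link is the subject of [6]. Recent work on several loops [7] couples dynamically independent agents through a shared capacity. Age-based and value-based scheduling over two hops are compared by simulation in [8]. The optimality of nearly periodic schedules among data-independent ones appears in [9].

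The ingredients of our scheduling rule are known. The mismatch test is from [1], rollout on a periodic baseline from [10], and testing an event condition only at clock ticks from [11]. Synchronized aggregation trees [12] and threshold filters on such trees [13], [14] are standard in network monitoring. Our contribution is the proof that a particular combination of them cannot be improved to second order.

Two results are closest in spirit. Meister et al. [15] prove that a given level-triggering rule loses to periodic control in large consensus networks. That is a comparison of two schemes, whereas we bound all policies. Yang, Grover and Kar [16] show that distortion accumulates along a tree that computes a Gaussian linear function under bit-rate limits. We use the same orthogonality, but our packets may hold unlimited information, so rate-distortion bounds do not apply. To our knowledge, neither the order nor the constant of the optimal gain under packet budgets was known.

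### B. Contributions

All results concern the model of Sections II–IV: a balanced tree, ideal links, and no feedback to the schedulers.

1. We derive a Bellman inequality along the hops. Its value function is the cost of reading a link's transcript on the best deterministic clock.
2. For equal link budgets and nondegenerate plants (Assumption 2), stable or unstable, we prove that the optimal gain over time-triggering is $(c_\star+o(1))L^{-d/2}$.
3. Under the same assumptions, we show that a clocked dVoI rule attains this gain.
4. For every plant, we show that deterministic schedulers whose per-slot transmission probabilities stay uniformly below one become useless as $L\to\infty$.

*Notation.* The Euclidean norm is $|\cdot|$, and $|x|_H^2=x^\top Hx$. Limits are taken as $L\to\infty$ with the plant, the budget $r$ and the balance parameter $\beta$ fixed. Constants $C$ and the symbols $O(\cdot)$, $o(\cdot)$ are uniform over trees, nodes, times and policies. Estimates are asserted for all sufficiently large $L$. We set
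$$\kappa=\lceil\log^2L\rceil,\qquad \eta=L^{-d-1}.$$

## II. Preliminaries

### A. System Model

The plant is
$$x_k=Ax_{k-1}+Bu_{k-1}+\sum_{i=1}^N\zeta_k^i,\qquad k\ge1,\tag{1}$$
with $x_k\in\mathbb R^d$, $x_0=0$ and $u_0=0$. The disturbances $\zeta^i_k\sim\mathcal N(0,p_iZ)$ are independent over $i$ and $k$, where $p_i>0$ and $\sum_ip_i=1$. Sensor $i$ observes $\zeta_k^i$ at time $k$. We put $\zeta^i_k=0$ for $k\le0$.

### B. Network Model

The nodes form a tree and are arranged in hops $1,\dots,L$. Hop 1 consists of the sensors. A node at hop $j<L$ has one link, to its parent at hop $j+1$. Hop $L$ consists of one node $o$, whose link leads to the controller. We identify a node with its outgoing link. Links are lossless, and the hops act in order within each sampling period.

Write $w\preceq v$ if $w$ lies in the subtree of $v$, including $w=v$. Let $p_v$ and $\zeta_k^v$ be the sums of $p_i$ and $\zeta_k^i$ over the sensors $i\preceq v$. The weights $p_v$ sum to one on each hop.

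**Assumption 1 (balance).** For a fixed $\beta\in(0,1/2]$, the children of every relay $v$ can be split into two groups, each of total weight at least $\beta p_v$.

Every complete $b$-ary tree with $b\ge2$ and equal sensors satisfies this with $\beta=1/3$.

## III. Information Structure

At time $k$, node $v$ sends a packet ($\delta_k^v=1$) or is silent ($\delta^v_k=0$). The *transcript* of a link records its packets and its silences.

*Schedulers.* The decision and the packet of a sensor are arbitrary measurable functions of its measurements up to time $k$. Those of a relay are arbitrary measurable functions of its children's transcripts up to time $k$. In particular, a packet may contain everything its sender knows. No scheduler observes the control inputs or any other link.

*Controller.* The input $u_k$ is a measurable function of the transcript of $o$ up to time $k$.

All these functions may also depend on time and on a common random seed that is independent of the disturbances. A policy that uses no seed is called *deterministic*.

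## IV. Problem Statement

### A. Control Performance

Let $Q\succeq0$ and $R\succ0$, with $(A,B)$ stabilizable and $(A,Q^{1/2})$ detectable. Let $P$ be the stabilizing solution of the algebraic Riccati equation, and put
$$K=(R+B^\top PB)^{-1}B^\top PA,\qquad \Gamma=K^\top(R+B^\top PB)K.$$
The cost is
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[|x_{T+1}|_P^2+\sum_{k=1}^T\big(|x_k|_Q^2+|u_k|_R^2\big)\Big].\tag{2}$$
Completion of squares gives $J=\operatorname{tr}(PZ)+D$, where
$$D=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E|u_k+Kx_k|^2_{R+B^\top PB}.\tag{3}$$

The transcripts do not depend on the inputs, so there is no dual effect (compare [1], [4]). For given schedulers, each term of (3) is therefore minimized by $u_k=-K\hat x_k$, with $\hat x_k$ the controller's conditional mean. For any estimate $\hat x_k$, this input makes the term equal to $\mathbb E|x_k-\hat x_k|_\Gamma^2$.

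### B. Global Optimization Problem

**Problem 1.** For $r\in(0,1)$, find the infimum $D_L^\star(r)$ of $D$ over all policies such that
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\,\delta_k^v\le r\qquad\text{for every link }v.$$

### C. Time-Triggered Baseline

For $n\ge0$ define
$$\Sigma_n=\sum_{l=0}^{n-1}A^lZ(A^l)^\top,\qquad H_n=\sum_{l=0}^{n-1}(A^l)^\top\Gamma A^l,\qquad f(n)=\operatorname{tr}(\Gamma\Sigma_n).\tag{4}$$
Let $m\ge1$ be the integer with $\frac1{m+1}\le r<\frac1m$, and put
$$a_m=(m+1)r-1,\qquad a_{m+1}=1-mr,\qquad \lambda=\sum_{l=0}^{m-1}\big(f(m)-f(l)\big).\tag{5}$$
Suppose that all links transmit together, and that gaps of length $n\in\{m,m+1\}$ between transmissions occur $a_n$ times per unit time. The rate is then $r$, and the cost is
$$D_{\rm per}(r)=f(m)-\lambda r.\tag{6}$$

A *clock* is a set $S\subseteq\{1,\dots,T\}$, whose elements are *ticks*. Its *gaps* are the $|S|+1$ differences between consecutive elements of $S\cup\{0,T+1\}$. Let $\tau_S(t)$ be the last element of $S\cup\{0\}$ not exceeding $t$. Let $\operatorname{dist}(n)$ be the distance from $n$ to $\{m,m+1\}$, and put
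$$f_M(n)=f(\min\{n,M\}),\qquad c_0=\min\{f(m)-f(m-1),\,f(m+1)-f(m)\}\ge0.$$
For $M\ge m+1$, every clock satisfies
$$\sum_{t=1}^Tf_M(t-\tau_S(t))+\lambda|S|\ \ge\ Tf(m)-\lambda+c_0\sum_{\text{gaps }n}\operatorname{dist}(n).\tag{7}$$
This follows by summing over the gaps the relation
$$\lambda+\sum_{l<n}f_M(l)-nf(m)=\sum_{n\le l<m}\big(f(m)-f(l)\big)+\sum_{m\le l<n}\big(f_M(l)-f(m)\big)\ge c_0\operatorname{dist}(n).$$
Applied to the transmission times of $o$, (7) shows that no data-independent schedule improves on $D_{\rm per}(r)$.

**Assumption 2 (nondegeneracy).** $\Sigma_m\succ0$, $H_m\succ0$ and $c_0>0$.

If $A$ is invertible and $Z\succ0$, this holds for every $r$ when $\Gamma\succ0$. It holds for $r<1/d$ when $(A,\Gamma^{1/2})$ is merely observable.

## V. Network Estimators

In this section the policy is deterministic, and an integer $M$ is fixed independently of $L$. Constants may depend on $M$.

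### A. Cascade of Estimators

To avoid boundary cases, we extend the tree by *virtual hops* $0,-1,\dots,1-\kappa$. Write each $\zeta_k^i$ as a sum of $2^\kappa$ independent, identically distributed Gaussian parts. Place the parts at the leaves of a binary tree below sensor $i$, halving the weights at each split. A virtual link reports all parts below it at every time.

The sensor uses only the sum of the parts, so the policy is unchanged. Assumption 1 now holds at the sensors too. Every node $w$ lying $\kappa$ hops below $v$ satisfies $p_w\le(1-\beta)^\kappa p_v$.

Let $\mathcal F_t^v$ be generated by the parts below $v$ up to time $t$. Let $\mathcal G_t^v$ be generated by the transcript of $v$ up to time $t$. For $0\le s\le t$, define
$$y_t^v=\Gamma^{1/2}\sum_{l=0}^{M-1}A^l\zeta^v_{t-l},\qquad \hat y^v_{t|s}=\mathbb E\big[y_t^v\mid\mathcal G_s^v\vee\mathcal F^v_{t-M}\big],\qquad \mathcal E^v(s,t)=\mathbb E|y_t^v-\hat y^v_{t|s}|^2.$$
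These estimators receive old disturbances for free. As a result, $\mathbb E|\hat y^v_{t|s}|^4\le Cp_v^2$ even for unstable plants. Also $\hat y^v_{t|s}=0$ for $t\ge s+M$.

For $v$ at hop $j$ and $i\le j$, let $\hat y^{v,i}_{t|s}$ and $\mathcal E^{v,i}(s,t)$ be the sums of $\hat y^w_{t|s}$ and $\mathcal E^w(s,t)$ over the nodes $w\preceq v$ at hop $i$. Disjoint subtrees are independent. Hence $\hat y^{v,i}_{t|s}$ is the conditional mean of $y_t^v$ given $\mathcal F^v_{t-M}$ and the transcripts of these nodes up to time $s$. This information decreases with $i$, so
$$\mathcal E^{v,i'}(s,t)-\mathcal E^{v,i}(s,t)=\mathbb E\big|\hat y^{v,i}_{t|s}-\hat y^{v,i'}_{t|s}\big|^2,\qquad i\le i'\le j.\tag{8}$$
At the two ends of the cascade,
$$\mathcal E^{v,i}(s,t)=p_vf_M(t-s)\quad(i\le0),\qquad \mathcal E^o(t,t)\le\mathbb E|u_t+Kx_t|^2_{R+B^\top PB}.\tag{9}$$
For $s=0$ the first formula holds at every hop, because the transcripts are empty.

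### B. Distribution of Fused Estimates

Call a finite family $(\mathcal C_w,U_w)_w$ an *array* if:

- the $\sigma$-fields $\mathcal C_w\vee\sigma(U_w)$ are independent;
- the $U_w$ take values in a common space of dimension at most $d$;
- $\mathbb E|U_w|^4\le L^3\pi_w^2$ for numbers $0<\pi_w\le(1-\beta)^\kappa$ with $\sum_w\pi_w\le1$.

For an array we write
$$\mathcal C=\bigvee_w\mathcal C_w,\qquad U=\sum_wU_w,\qquad \bar U=\mathbb E[U\mid\mathcal C],\qquad V=\mathbb E(U-\bar U)(U-\bar U)^\top.$$

**Lemma 1.** Let $\Phi(z,\rho)$ be the $\mathcal N(0,V)$ measure of the ball with center $z$ and radius $\rho$, taken as zero for $\rho<0$. There is a $\mathcal C$-measurable $\varepsilon\ge0$ with $\mathbb E\varepsilon\le\eta$ such that, almost surely, for all $z$ and $\rho$,
$$\Phi(z-\bar U,\rho-\eta)-\varepsilon\le\mathbb P(|U-z|\le\rho\mid\mathcal C)\le\Phi(z-\bar U,\rho+\eta)+\varepsilon.\tag{10}$$
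In particular, if $V\succeq\nu I$ with $\nu>0$, then for $\rho\ge0$,
$$\mathbb E\sup_z\mathbb P(|U-z|\le\rho\mid\mathcal C)\le\frac{\rho+\eta}{\sqrt\nu}+\eta.\tag{11}$$

*Proof.* Given $\mathcal C$, the $U_w$ are independent, with covariances $V_w=\operatorname{Cov}(U_w\mid\mathcal C_w)$. Mollify the indicator of a ball at scale $\eta$. The resulting test function has second and third derivatives bounded by $C\eta^{-3}$.

Replace the $U_w$ one at a time by Gaussian vectors with the same conditional means and covariances, as in Lindeberg's method [17]. Then interpolate the Gaussian covariance linearly from $\sum_wV_w$ to $V$. By Taylor's formula, the conditional mean of the test function changes by at most
$$\varepsilon=C\eta^{-3}\Big(\sum_w\mathbb E\big[|U_w|^3\mid\mathcal C_w\big]+\Big\|\sum_wV_w-V\Big\|\Big).$$
This proves (10).

The first sum has mean at most $\sum_w(L^3\pi_w^2)^{3/4}$. The $V_w$ are independent and their means sum to $V$, so the norm has mean at most $(\sum_wL^3\pi_w^2)^{1/2}$. Thus $\mathbb E\varepsilon\le C\eta^{-3}L^3(1-\beta)^{\kappa/2}\le\eta$. Projecting the Gaussian on one coordinate gives (11). ∎

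Upstream nodes can distort a nearly Gaussian sum so as to concentrate probability near one point. This would make silence cheap for their successors. The next lemma shows that one balanced merge removes most of that effect. Put
$$\gamma_d=(2\pi)^{-d/2}\operatorname{vol}\{x\in\mathbb R^d:|x|\le1\},\qquad \varphi_V(z)=(\det V)^{-1/2}e^{-z^\top V^{-1}z/2}.$$

**Lemma 2.** Split an array in $\mathbb R^d$ into two subarrays, with associated quantities $\mathcal C_g,U_g,V_g$, $g=1,2$. Let $X_1,X_2$ be random vectors such that $X_1$ together with the first subarray is independent of $X_2$ together with the second. Suppose that, for a constant $C_0$,
$$C_0^{-1}I\preceq V_g\preceq C_0I,\qquad \omega:=\sum_g\mathbb E|X_g-U_g|^2\le L^{-1/2}.$$
Then, for every $\mathcal C$-measurable $z$ and $0\le\rho\le C_0L^{-1/2}$,
$$\Big|\mathbb P(|X_1+X_2-z|\le\rho)-\gamma_d\rho^d\,\mathbb E\varphi_V(z-\bar U)\Big|\le CL^{-d/2-1/48}+CL^{7/8}\omega,\tag{12}$$
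where $C$ may depend on $C_0$.

*Proof.* Let $\rho_0=L^{-1/6}\ge\rho$. By (11) at radius $2\rho_0$ and Markov's inequality,
$$\mathbb E\sup_{z'}\mathbb P(|X_g-z'|\le\rho_0\mid\mathcal C_g)\le C\rho_0+\omega/\rho_0^2\le C\rho_0.$$
The same bound holds for $U_g$.

Let $\rho_1=L^{-25/48}$ and $\mathcal B_g=\{|X_g-U_g|>\rho_1\}$. Then $\mathbb P(\mathcal B_g)\le L^{25/24}\omega$. Condition on $X_1$, on the first subarray, and on $\mathcal C_2$. This fixes $\mathcal B_1$ and $z$, and leaves $X_2$ with its conditional law given $\mathcal C_2$. Since $\mathcal B_1$ is independent of $\mathcal C_2$,
$$\mathbb P\big(\mathcal B_1,\ |X_1+X_2-z|\le\rho\big)\le C\rho_0\,\mathbb P(\mathcal B_1)\le CL^{7/8}\omega.$$
The same holds for $\mathcal B_2$, and with $U$ in place of $X_1+X_2$.

Outside $\mathcal B_1\cup\mathcal B_2$ we have $|X_1+X_2-U|\le2\rho_1$. Up to $CL^{7/8}\omega$, the probability in (12) therefore lies between the two values $\mathbb P(|U-z|\le\rho\pm2\rho_1)$. Apply (10). The function $\varphi_V$ is bounded and Lipschitz. Changing the radius by $2\rho_1+\eta$ costs $CL^{-(d-1)/2}\rho_1=CL^{-d/2-1/48}$. Treating the density as constant on the ball costs $CL^{-(d+1)/2}$. ∎

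We also need a cruder bound that holds when very little new information arrives.

**Lemma 3.** Let $v$ be at hop $j\ge1$, and let $0\le s^-<s\le t$. Let $q$ be the probability that $v$ is silent throughout $(s^-,s]$. Define $\nu$ and $\omega$ by
$$p_v\nu=\mathbb E\big|\hat y^{v,j-\kappa}_{t|s}-\hat y^{v,j-\kappa}_{t|s^-}\big|^2,\qquad p_v\omega=\mathbb E\big|\hat y^{v,j-\kappa}_{t|s}-\hat y^{v}_{t|s}\big|^2.$$
If $\nu\ge\eta$, then $q\le CL^{-1/8}+L^{1/4}\omega/\nu$.

*Proof.* Choose a coordinate that carries at least a fraction $1/d$ of $\nu$. For $w\preceq v$ at hop $j-\kappa$, let $U_w$ be that coordinate of $p_v^{-1/2}\hat y^w_{t|s}$, and let $\mathcal C_w=\mathcal G^w_{s^-}\vee\mathcal F^w_{t-M}$. This is an array with $\pi_w=p_w/p_v$ and $V\ge\nu/d$.

On the silence event, the transcript of $v$ up to $s$ is its transcript up to $s^-$ followed by blanks. On that event, the chosen coordinate of $p_v^{-1/2}\hat y^v_{t|s}$ thus equals a $\mathcal C$-measurable variable $z$. Hence
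$$q\le\mathbb P(|U-z|\le\rho)+\omega/\rho^2 .$$
Take $\rho=L^{-1/8}\sqrt\nu\ge\eta$ and use (11). ∎

## VI. Distributed Value of Information-Based Scheduling

### A. Problem Decomposition

Take $M=2m+2$ and suppose $\lambda>0$, as Assumption 2 implies. We distribute the price $\lambda$ over the hops by setting
$$\theta_L=L^{-d},\qquad \mu_j=\min\{\mu,\ \theta_j/\sqrt L\},\qquad \theta_{j-1}=\theta_j+\mu_j\quad(1\le j\le L).\tag{13}$$
Here $\mu_j$ is the price of hop $j$, and $\theta_j$ is the price remaining after it.

Let $\mu\in[0,1]$. At an index with $\mu_j<\mu$, we have $\theta_j<\sqrt L$ and $\theta_{j-1}=(1+L^{-1/2})\theta_j$. There are therefore only $O(\sqrt L\log L)$ such indices. Since $\theta_0$ is continuous in $\mu$, we can choose $\mu=(1+o(1))\lambda/L$ so that $\theta_0=\lambda$.

Put $\theta_j=\lambda$ for $j<0$. From $\mu_{j-1}\le(1+L^{-1/2})\mu_j$ we obtain $\theta_{j-\kappa}-\theta_j\le2\kappa\mu_j$.

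Fix a feasible policy with cost $D\le D_{\rm per}(r)$. Choose $T\ge L^d$ so large that, on $\{1,\dots,T\}$, the average in (3) is at most $D+L^{-d}$ and every link has rate at most $r'=r+L^{-d}$.

Condition on the seed, so that Section V applies. For $v$ at hop $j$, let $S_v$ attain
$$\Psi_v=\min_S\Big\{\sum_{t=1}^T\mathcal E^v(\tau_S(t),t)+\theta_jp_v|S|\Big\},$$
with ties broken in a fixed order. The clock $S_v$ is only a device of the analysis. The policy need not follow it, and it may differ between nodes.

Let $j\ge1$, and let $s\in S_v$ have neighbors $s^-<s<s^+$ in $S_v\cup\{0,T+1\}$. Form the stacked vectors
$$Y^i=p_v^{-1/2}\big(\hat y^{v,i}_{t|s}\big)_{s\le t<s^+}.$$
Attach to the tick the probability $q$ that $v$ is silent throughout $(s^-,s]$, and the losses
$$\ell=\mathbb E|Y^{j-1}-Y^j|^2,\qquad \omega=\mathbb E|Y^{j-\kappa}-Y^j|^2,\qquad \chi=\mathbb E|Y^0-Y^j|^2.$$
These are incurred over the last hop, the last $\kappa$ hops, and all hops up to $v$, respectively. Call the tick *weak* if
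$$p_v^{-1}\sum_{s\le t<s^+}\mathbb E\big|\hat y^{v,j-\kappa}_{t|s}-\hat y^{v,j-\kappa}_{t|s^-}\big|^2<\theta_j/2,$$
and put $\bar\omega=\omega+\frac{\theta_j}4\mathbf 1_{\rm weak}$.

For a quantity $\phi$ attached to ticks, define
$$\langle\phi\rangle_j=\frac1T\,\mathbb E_{\rm seed}\sum_{v\text{ at hop }j}p_v\sum_{s\in S_v}\phi(v,s).$$
Note that $\langle1\rangle_j\le1$. Finally, put
$$I_j=\frac1T\,\mathbb E_{\rm seed}\sum_{v\text{ at hop }j}p_v\sum_{\text{gaps }n\text{ of }S_v}\operatorname{dist}(n),\qquad \sigma=L^{-d}+\sum_{j=1}^L\mu_j\langle q\rangle_j.$$

**Lemma 4.** The following hold, the last two for $1\le j\le L$:
$$D_{\rm per}(r)-D\le\sum_{j=1}^L\langle\mu_jq-\ell\rangle_j+CL^{-d},\tag{14}$$
$$\sum_{j=1}^L\langle\bar\omega\rangle_j\le C\kappa\sigma,\tag{15}$$
$$\langle1\rangle_j\le r'+\langle q\rangle_j,\qquad \langle\chi\rangle_j+c_0I_j\le C\big(\sigma+\langle q\rangle_j\big).\tag{16}$$

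*Proof.* The intervals $(s^-,s]$ are disjoint, and each contains a transmission with probability $1-q$. This gives the first inequality in (16).

Define
$$\psi_j=\frac1T\,\mathbb E_{\rm seed}\sum_{v\text{ at hop }j}\Psi_v,\qquad h_j=\psi_j+(\lambda-\theta_j)r'-f(m).$$
By (7) and (9), $h_j=h_0\ge-\lambda/T$ for all $j\le0$. Using the clock $\{1,\dots,T\}$ at $o$, together with (6) and (9), gives
$$h_L\le D-D_{\rm per}(r)+CL^{-d}.$$

Use $S_v$ as a candidate clock for every child of $v$. By (8),
$$\psi_{j-1}\le\psi_j+\mu_j\langle1\rangle_j-\langle\ell\rangle_j.$$
This yields the Bellman inequality
$$h_{j-1}\le h_j+\langle\mu_jq-\ell\rangle_j .$$
Summing over $j$ proves (14). Partial sums from either end, with $\ell\ge0$ and $D\le D_{\rm per}(r)$, give $|h_j|\le C\sigma$.

Next, delete from $S_v$ at least half of its weak ticks, no two of them consecutive in $S_v$. Use the resulting clock for every $w\preceq v$ at hop $j-\kappa$. A deletion replaces $s$ by $s^-$ on $[s,s^+)$. It raises the total error of these nodes by at most $p_v\theta_j/2$, and lowers their total price by at least $p_v\theta_j$. Therefore
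$$\psi_{j-\kappa}\le\psi_j+(\theta_{j-\kappa}-\theta_j)\langle1\rangle_j-\langle\bar\omega\rangle_j,$$
and so
$$\langle\bar\omega\rangle_j\le h_j-h_{j-\kappa}+2\kappa\mu_j\langle q\rangle_j.$$
On summing over $j$, all but $2\kappa$ of the $h$-terms cancel. This proves (15).

Finally, (8) and (9) give
$$\sum_t\mathcal E^v(\tau_{S_v}(t),t)=p_v\sum_tf_M(t-\tau_{S_v}(t))+p_v\sum_{s\in S_v}\chi(v,s).$$
By (7),
$$\langle\chi\rangle_j+c_0I_j\le\psi_j+(\lambda-\theta_j)\langle1\rangle_j-f(m)+\lambda/T\le h_j+\lambda\langle q\rangle_j+\lambda/T.$$
This proves the second inequality in (16). ∎

### B. Distributed Value of Information

All nodes share one infinite deterministic clock $S$ with gaps in $\{m,m+1\}$. Node $v$ keeps a mismatch $\tilde x_k^v$ and a residual $\varrho_k^v$, starting from $\varrho_0^v=0$:
$$\tilde x_k^v=A\varrho_{k-1}^v+(\text{input of }v\text{ at time }k),\qquad \varrho^v_k=(1-\delta_k^v)\tilde x_k^v.\tag{17}$$
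The input of a sensor is its measurement. The input of a relay is the sum of the packets it receives. At a tick $k$ followed by a gap $n$, the node computes
$$\mathbf{dVoI}_k^v=\frac{\lambda p_v}L-(\tilde x_k^v)^\top H_n\,\tilde x_k^v,\tag{18}$$
and sends $\tilde x_k^v$ if and only if $\mathbf{dVoI}_k^v<0$. Between ticks it is silent. The controller uses
$$\hat x_k=A\hat x_{k-1}+Bu_{k-1}+\delta_k^o\tilde x_k^o,\qquad \hat x_0=0,\qquad u_k=-K\hat x_k.$$

**Theorem 1 (Sharp value of information).** Let Assumptions 1 and 2 hold. As $L\to\infty$, uniformly over the admissible trees,
$$D_L^\star(r)=D_{\rm per}(r)-\big(c_\star+o(1)\big)L^{-d/2},\tag{19}$$
where
$$c_\star=\frac{2\gamma_d}{d+2}\,\lambda^{1+d/2}\sum_{n\in\{m,m+1\}}\frac{a_n}{\sqrt{\det(\Sigma_nH_n)}}>0.\tag{20}$$
The dVoI policy (17)–(18) is feasible and attains (19) with a suitable clock. The clock has tick rate
$$r_L=r+\Big(\frac{(d+2)c_\star}{2\lambda}+o(1)\Big)L^{-d/2},$$
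and the ticks at which its gap length changes have density zero.

The proof is in the Appendix.

**Remark 1.** The clock runs slightly faster than the budget allows, and each node recovers the excess by skipping ticks at which its mismatch is small. Skipping with probability $q$ gains order $q$ once. It loses order $q^{1+2/d}$ at each of the $L$ hops. The balance is at $q\asymp L^{-d/2}$.

**Remark 2.** The rule is hop-wise independent in the sense sought in [1]. Besides the plant data and the clock, a node needs only its own mismatch, its weight, and $L$. Longer packets, randomization, and inference from silence can improve on it by at most $o(L^{-d/2})$.

**Remark 3.** Without Assumption 2 one still has $0\le D_{\rm per}(r)-D_L^\star(r)\le CL^{-1/8}$. If $\lambda=0$, then $D_{\rm per}(r)=0$. Otherwise, (15) and inequality (21) of the Appendix give $\sigma\le CL^{-1/8}(1+\kappa\sigma)$, and (14) applies. None of these inequalities uses Assumption 2.

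## VII. Information Constraints in Practice

The policy of Theorem 1 needs neither acknowledgments nor control inputs, but it does need a common clock. One might instead test the mismatch at every step and let the network settle into a steady state, in which each link transmits with probability at most $r$ in each slot. The next theorem shows that this fails in deep trees, whatever deterministic test is used.

**Theorem 2 (Need for time coordination).** Let Assumption 1 hold, and fix $r<1$ and $M\ge1$. Every deterministic policy with $\limsup_{k}\mathbb P(\delta_k^v=1)\le r$ on all links satisfies
$$D\ge f(M)-CL^{-3/4}\log^2L,$$
where $C$ may depend on $M$. Hence any sequence of such policies has $\liminf_{L\to\infty}D\ge\sup_Mf(M)$. This is the cost, possibly infinite, of sending nothing.

*Proof.* Take $t\ge M$ so large that every link is silent with probability at least $(1-r)/2$ at each time in $(t-M,t]$. The numbers $E_j(s)=\mathcal E^{o,j}(s,t)$ lie in $[0,f(M)]$ and are nondecreasing in $j$. Some $j\in\{\kappa,2\kappa,\dots,\lfloor L/\kappa\rfloor\kappa\}$ therefore satisfies
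$$\sum_{t-M<s\le t}\big(E_j(s)-E_{j-\kappa}(s)\big)\le C\kappa/L.$$
For $v$ at this hop and $s^-=s-1$, Lemma 3 gives $\nu\le\eta+CL^{1/4}\omega$. Multiply by $p_v$ and sum over $v$ and $s$. The left side telescopes in $s$, and the right side is evaluated by (8):
$$E_{j-\kappa}(t-M)-E_{j-\kappa}(t)\le M\eta+C\kappa L^{-3/4}.$$
Now $E_{j-\kappa}(t-M)=f(M)$ and $E_{j-\kappa}(t)\le\mathcal E^o(t,t)$. The bound holds for all large $t$, so (3) and (9) finish the proof. ∎

## VIII. Numerical Example

We evaluate the formulas for a scalar integrator, $d=A=1$, with $\Gamma,Z>0$. Then $\Sigma_n=nZ$, $H_n=n\Gamma$ and $\lambda=\Gamma Zm(m+1)/2$, so
$$c_\star=\frac{\Gamma Z}{3\sqrt\pi}\,\big(m(m+1)\big)^{3/2}\Big(\frac{a_m}m+\frac{a_{m+1}}{m+1}\Big).$$
For $r=1/10$ we get $D_{\rm per}=4.5\,\Gamma Z$ and $c_\star\approx1.606\,\Gamma Z$. Each node skips a fraction of the ticks asymptotic to about $0.535/\sqrt L$.

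For low rates the relative gain has a universal limit:
$$\lim_{r\to0}\ \lim_{L\to\infty}\ \sqrt L\,\Big(1-\frac{D_L^\star(r)}{D_{\rm per}(r)}\Big)=\frac{2}{3\sqrt\pi}.$$
The relative gain $2/3$ of a single link [2] is thus replaced by $2/(3\sqrt{\pi L})$ in a deep tree. For the same plant, the cost of the steady-state policies of Theorem 2 tends to infinity.

## IX. Conclusion

For nondegenerate LQG plants on balanced fusion trees with ideal links, equal budgets and no feedback, we found the exact leading term of the benefit of data-dependent scheduling. It is $c_\star L^{-d/2}$, and a local quadratic dVoI rule on a shared clock collects all of it. The result is asymptotic and does not identify the optimum at a given small depth. Packet losses, feedback to the schedulers, and unbalanced trees, such as a chain with a sensor at every hop, are not covered.

## Appendix: Proof of Theorem 1

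Parts 1 and 2 prove the lower bound on $D_L^\star(r)$. It suffices to consider policies with $D\le D_{\rm per}(r)$, so we work in the setting of Lemma 4. Parts 3 and 4 analyze the dVoI policy.

### Part 1: The gain at one tick

Every tick at hop $j$ satisfies
$$\mu_jq\le CL^{-1/8}(\mu_j+\bar\omega).\tag{21}$$
For a weak tick, $\mu_jq\le\theta_j/\sqrt L\le4\bar\omega/\sqrt L$. For any other tick, at most $M$ terms in the definition of weakness are nonzero. Some $t\in[s,s^+)$ then has $\nu\ge\theta_j/(2M)\ge\eta$, and Lemma 3 gives
$$q\le CL^{-1/8}+2ML^{1/4}\omega/\theta_j.$$
Multiplying by $\mu_j\le\theta_j/\sqrt L$ proves (21).

Call a tick *regular* if $\chi\le1/\kappa$ and both gaps $n'=s-s^-$ and $n=s^+-s$ lie in $\{m,m+1\}$. We claim that, for a regular tick and $\iota\in\{1,2\}$,
$$\iota\mu q-\ell\le\frac{2\gamma_d}{d+2}\,\frac{(\iota\mu)^{1+d/2}}{\sqrt{\det(\Sigma_{n'}H_n)}}+o(L^{-1-d/2})+CL^{-1/8}\omega.\tag{22}$$
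If $\omega>L^{-1/2}$, then $\iota\mu q\le CL^{-1/2}\omega$ and the claim holds. Assume from now on that $\omega\le L^{-1/2}$.

Let $\Theta$ be the matrix obtained by stacking $\Gamma^{1/2}A^l$ for $0\le l<n$, so that $\Theta^\top\Theta=H_n$. The matrix $\Pi=H_n^{-1/2}\Theta^\top$ has norm one, and $\Pi\Theta=H_n^{1/2}$. For $w\preceq v$ at hop $j-\kappa$, take
$$U_w=p_v^{-1/2}\,\Pi\big(\hat y^w_{t|s}\big)_{s\le t<s^+},\qquad \mathcal C_w=\mathcal F^w_{s^-}.$$
This is an array. Split it according to the two groups of children in Assumption 1, whose shares of $p_v$ are $\pi_1,\pi_2\ge\beta$.

Let $X_g$ and $U_g^0$ be the contributions of group $g$ to $\Pi Y^{j-1}$ and $\Pi Y^0$. The groups are independent and all these vectors are centered. By (8),
$$\sum_g\mathbb E|X_g-U_g|^2\le\omega,\qquad \sum_g\mathbb E|U_g^0-U_g|^2\le\chi\le1/\kappa .$$

Since $M=2m+2$, we have $t-M\le s^-$ for all $t<s^+$. Thus $U_g^0$ is a $\mathcal C_g$-measurable vector plus a vector independent of $\mathcal C_g$ with covariance $\pi_gH_n^{1/2}\Sigma_{n'}H_n^{1/2}$. Subtracting a conditional mean is a contraction in mean square. Hence
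$$V_g=\pi_gH_n^{1/2}\Sigma_{n'}H_n^{1/2}+O(\kappa^{-1/2}).$$
By Assumption 2, Lemma 2 applies, and $\varphi_V\le\det(\Sigma_{n'}H_n)^{-1/2}+o(1)$.

The relation $t-M\le s^-$ also shows that, on the silence event, $\Pi Y^j$ equals a $\mathcal C$-measurable vector $z$. Keeping only the part of $\ell$ that arises on this event gives
$$\iota\mu q-\ell\le\mathbb E\big(\iota\mu-|X_1+X_2-z|^2\big)_+=\int_0^{\sqrt{\iota\mu}}2\rho\,\mathbb P(|X_1+X_2-z|\le\rho)\,d\rho .$$
Inserting (12) and $\mu=O(1/L)$ proves (22).

### Part 2: Summation over the hops

By (16) and $c_0>0$,
$$\langle\mathbf 1_{\rm irregular}\rangle_j\le2I_j+\kappa\langle\chi\rangle_j\le C\kappa\big(\sigma+\langle q\rangle_j\big).$$
Therefore $\sum_j\mu_j\langle\mathbf 1_{\rm irregular}\rangle_j\le C\kappa\sigma$. Put
$$G_j=\big\langle\mathbf 1_{\rm regular}\det(\Sigma_{n'}H_n)^{-1/2}\big\rangle_j\le C.$$
Use (22) and $\mu_j\le\mu$ at regular ticks, and (21) at the others. Together with (15), this gives
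$$\sum_j\langle\iota\mu_jq-\ell\rangle_j\le\frac{2\gamma_d}{d+2}(\iota\mu)^{1+d/2}\sum_jG_j+o(L^{-d/2})+C\kappa L^{-1/8}\sigma.\tag{23}$$

First take $\iota=2$. By (14) and $D\le D_{\rm per}(r)$, the left side is at least $\sigma-CL^{-d}$. Since $\kappa L^{-1/8}\to0$, it follows that
$$\sigma=O(L^{-d/2}).$$
The last term of (23) is therefore $o(L^{-d/2})$. Moreover $\mu_j=\mu$ for all but $O(\sqrt L\log L)$ hops, so
$$\sum_j\langle q\rangle_j\le\sigma/\mu+O(\sqrt L\log L)=o(L).$$

It remains to bound $G_j$. Let $\bar n$ be the element of $\{m,m+1\}$ nearest to $n$, and put
$$\alpha(n)=(\det\Sigma_{\bar n})^{-1/2},\qquad \alpha'(n)=(\det H_{\bar n})^{-1/2}.$$
Both functions are positive and nonincreasing. For a clock with gaps $n_0,\dots,n_{|S|}$, the rearrangement inequality gives
$$\sum_{i\ge1}\alpha(n_{i-1})\alpha'(n_i)\le\sum_{i\ge0}\alpha(n_i)\alpha'(n_i).$$

Let $b_0-b_1n$ be the affine function that agrees with $\alpha\alpha'$ at $m$ and $m+1$. Then $b_0>0$, $b_1\ge0$, and
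$$\alpha(n)\alpha'(n)\le b_0-b_1n+b_1\operatorname{dist}(n).$$
The gaps sum to $T+1$, so (16) yields
$$G_j\le b_0\big(\langle1\rangle_j+1/T\big)-b_1+b_1I_j\le b_0r-b_1+C\big(\sigma+\langle q\rangle_j\big).$$
Since $\sum_na_n=r$ and $\sum_nna_n=1$, we have $b_0r-b_1=\sum_na_n\det(\Sigma_nH_n)^{-1/2}$. Hence
$$\sum_jG_j\le L\sum_na_n\det(\Sigma_nH_n)^{-1/2}+o(L).$$

Now take $\iota=1$ in (23), and use (14) and $\mu=(1+o(1))\lambda/L$. We obtain
$$D_{\rm per}(r)-D\le(c_\star+o(1))L^{-d/2},$$
which is the lower bound.

### Part 3: Orthogonality of the residuals

Consider the policy (17)–(18) with any clock whose gaps lie in $\{m,m+1\}$. Put $e_k^v=\sum_{w\preceq v}\varrho_k^w$, where virtual nodes have zero residual. Summing (17) over a subtree gives
$$e_k^v=Ae_{k-1}^v+\zeta_k^v-\delta_k^v\tilde x_k^v$$
for every real node $v$. In particular, $x_k-\hat x_k=e^o_k$.

At a tick $s$ with preceding gap $n'=s-s^-$, let
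$$\xi^v=\sum_{s^-<k\le s}A^{s-k}\zeta_k^v\sim\mathcal N(0,p_v\Sigma_{n'}).$$
No packets are sent between ticks, so
$$\tilde x_s^v=A^{n'}e^v_{s^-}+\sum_{w\text{ child of }v}\big(\xi^w-e_s^w\big).\tag{24}$$

We show that the residuals at a given tick are centered and pairwise uncorrelated. Call a finite sequence of random vectors *sign-symmetric* if negating any one term preserves its law. The inputs $\xi^v$ that a sensor accumulates between successive ticks are sign-symmetric. So is any sum of independent sign-symmetric sequences.

Suppose the inputs of $v$ up to tick $s$ are sign-symmetric, and fix the pattern of its decisions. The pattern divides the ticks into cycles, each ending with a transmission, followed possibly by an unfinished cycle. Negating all inputs in one cycle preserves the input law and the pattern. It negates the packet of that cycle, or $\varrho_s^v$ if the cycle is unfinished, and leaves all other packets unchanged.

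Summing over patterns shows that the outputs $\delta^v\tilde x^v$ are sign-symmetric, and that $\varrho^v_s$ has mean zero given the outputs up to $s$. By induction this holds at every node.

The residual of a proper ancestor of $v$ is a function of these outputs and of disturbances outside the subtree of $v$. It is therefore uncorrelated with $\varrho^v_s$. Residuals in disjoint subtrees are independent. This proves the claim.

Consequently, the expected cost accumulated over the gap $n$ that follows $s$ is
$$\sum_{l<n}f(l)+\sum_v\mathbb E|\varrho_s^v|^2_{H_n}.\tag{25}$$

### Part 4: Rate and cost of the dVoI policy

We claim that, uniformly over clocks, real nodes, ticks and $0\le\rho\le\sqrt{\lambda/L}$,
$$\mathbb P\big(|\tilde x_s^v|_{H_n}\le\rho\sqrt{p_v}\big)=\frac{\gamma_d\rho^d}{\sqrt{\det(\Sigma_{n'}H_n)}}+o(L^{-d/2}).\tag{26}$$

We use induction on the hop $j$ of $v$. Let $C_1=2\gamma_d\lambda^{d/2}\det(\Sigma_mH_m)^{-1/2}$. The induction hypothesis is that every real node below hop $j$ is silent at each tick with probability at most $C_1L^{-d/2}$. It is vacuous for $j=1$.

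By (18) and $H_m\succ0$, every residual at a tick satisfies $|\varrho^w|^2\le Cp_w/L$. Below hop $j$, the hypothesis then gives
$$\mathbb E|\varrho^w|^2\le Cp_wL^{-1-d/2}.\tag{27}$$

For $w\preceq v$ at hop $j-\kappa$, and for the two groups $g$ of children of $v$, set
$$U_w=p_v^{-1/2}H_n^{1/2}(\xi^w-e_s^w),\qquad \mathcal C_w=\mathcal F_{s^-}^w,$$
$$X_g=p_v^{-1/2}H_n^{1/2}\sum_{w'\in g}(\xi^{w'}-e_s^{w'}),\qquad z=-p_v^{-1/2}H_n^{1/2}A^{n'}e^v_{s^-}.$$
By (24), the event in (26) is $\{|X_1+X_2-z|\le\rho\}$. We check the hypotheses of Lemma 2.

- The residuals on one hop of the subtree of $w$ are independent, centered and bounded. Their sum has $L^4$-norm at most $C\sqrt{p_w/L}$. Summing over at most $L$ hops gives $\mathbb E|U_w|^4\le CL^2(p_w/p_v)^2$, so we have an array.
- By (27) and Part 3, $\sum_g\mathbb E|X_g-U_g|^2\le C\kappa L^{-1-d/2}$.
- Likewise $\sum_w\mathbb E|e_s^w|^2\le Cp_vL^{-d/2}$. Since the $\xi^w$ are independent of $\mathcal C$, it follows that $V_g=\pi_gH_n^{1/2}\Sigma_{n'}H_n^{1/2}+o(1)$ and $\mathbb E|\bar U|^2=o(1)$.
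- The vector $z$ is $\mathcal C$-measurable, and $\mathbb E|z|^2\le C(L^{-d/2}+L^{-1})$.

Thus $\mathbb E\varphi_V(z-\bar U)=\det(\Sigma_{n'}H_n)^{-1/2}+o(1)$, and (12) gives (26). The error term does not depend on $j$. Taking $\rho=\sqrt{\lambda/L}$ shows that the hypothesis holds at hop $j$, which closes the induction.

Put $q_{n',n}=\gamma_d(\lambda/L)^{d/2}\det(\Sigma_{n'}H_n)^{-1/2}$. By (26), the silence probability at a tick is $q_{n',n}+o(L^{-d/2})$. Integrating (26) by parts gives
$$\mathbb E|\varrho_s^v|^2_{H_n}=\frac{\lambda p_v}{L}\Big(\frac d{d+2}\,q_{n',n}+o(L^{-d/2})\Big).\tag{28}$$
Let
$$\bar q=\sum_na_nq_{n,n}=\frac{(d+2)c_\star}{2\lambda}L^{-d/2}.$$

For large $L$ we have $r+\bar q<1/m$. For $r_L\in[r,r+\bar q]$, choose a clock whose gap frequencies are given by (5) with $r_L$ in place of $r$. Alternate runs of equal gaps with linearly growing run lengths, so that changes of gap have density zero.

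The frequencies differ from $a_n$ by $O(L^{-d/2})$. Every link therefore has rate at most $r_L-\bar q+\varepsilon_L$, where $0\le\varepsilon_L=o(L^{-d/2})$ does not depend on $r_L$. The choice $r_L=r+\bar q-\varepsilon_L$ makes the policy feasible.

The weights of all real nodes sum to $L$. By (6), (25) and (28),
$$D=f(m)-\lambda r_L+\frac d{d+2}\lambda\bar q+o(L^{-d/2})=D_{\rm per}(r)-\frac{2\lambda\bar q}{d+2}+o(L^{-d/2}).$$
This equals $D_{\rm per}(r)-(c_\star+o(1))L^{-d/2}$ and matches the lower bound of Part 2. ∎
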